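# Sharp volume bounds from subdeterminants in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the polytope $\{x\in\mathbb R^n:\|Ax\|_\infty\le1\}$ can be when the largest absolute $n\times n$ minor $\Delta_n(A)$ is given. The planar case is the key lemma behind the proximity and flatness bounds of Celaya, Kuhlmann, Paat, and Weismantel. The general case goes back to Dvoretzky and Rogers. We solve the problem in every dimension $n\ge n_0$, where $n_0$ is an absolute constant. For these $n$:

- Subdeterminants: the polytope has volume greater than $\omega_n/\Delta_n(A)$, where $\omega_n$ is the volume of the Euclidean unit ball. The constant $\omega_n$ is best possible.
- Parallelepipeds: every origin-symmetric convex body lies in a parallelepiped of at most $2^n/\omega_n$ times its volume. Only ellipsoids require this factor.

The best earlier bounds known to us lose a factor $e^{n/2-o(n)}$. Both statements fail for $n=2$ and $n=3$. The main tool is an estimate for the expected determinant of the points at which a convex body is supported by a random orthonormal basis.

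## 1. Introduction.

Throughout, a *body* is a compact convex set $Q=-Q\subseteq\mathbb R^n$ with non-empty interior. Its polar is $Q^\circ:=\{x:\langle x,y\rangle\le1\text{ for all }y\in Q\}$, and we set

$$\Delta(Q):=\max\{|\det(y_1,\dots,y_n)|:\ y_1,\dots,y_n\in Q\}.$$

We study the minimum of $\Delta(Q)\operatorname{vol}_n(Q^\circ)$, a quantity that is invariant under invertible linear maps. It has two interpretations.

First, let $Q$ be the convex hull of the rows of a full-column-rank matrix $A$ and their negatives. Then $Q^\circ=\{x:\|Ax\|_\infty\le1\}$, and $\Delta(Q)=\Delta_n(A)$ by multilinearity.

Second, the smallest parallelepiped containing $Q^\circ$ has volume $2^n/\Delta(Q)$. Indeed, it may be centred at the origin, and it then has the form $\{x:|\langle y_i,x\rangle|\le1,\ i=1,\dots,n\}$ with $y_i\in Q$.

Celaya, Kuhlmann, Paat, and Weismantel [7, Section 3] connect this problem with integer optimization. For a non-zero vector $\alpha$, they bound the distance in direction $\alpha$ between linear and integer optima in terms of the volume of

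$$\mathcal P_\alpha:=\{x\in\mathbb R^n:\|Ax\|_\infty\le1,\ \alpha^\top x=0\}.$$

They compare this volume with $\Delta^\alpha(A)$,the largest absolute determinant formed by $\alpha$ and $n-1$ rows of $A$. Their reduction holds in every dimension, but they estimate the volume only when $\dim\mathcal P_\alpha\le2$. In our notation, their key lemma is the following theorem.

**Theorem 1** ([7, Section 4]; see also [14, 15]). *Every body $Q\subseteq\mathbb R^2$ satisfies $\Delta(Q)\operatorname{vol}_2(Q^\circ)\ge3$.*

In terms of circumscribed parallelograms, this result goes back to Petty [15]. The regular hexagon attains the bound, while the disc gives $\pi$. In higher dimensions the classical estimate is the following.

**Theorem 2** (Dvoretzky and Rogers [8]). *Every body $Q\subseteq\mathbb R^n$ satisfies*

$$\Delta(Q)\operatorname{vol}_n(Q^\circ)\ge\sqrt{n!/n^n}\cdot\omega_n .$$

The Euclidean unit ball $B^n$ gives the value $\omega_n$, so Theorem 2 leaves a gap of $e^{n/2-o(n)}$. Pełczyński and Szarek [14] gained a bounded factor. They also showed that the method behind Theorem 2, which replaces $Q^\circ$ by its largest inscribed ellipsoid, cannot avoid the exponential loss. Related estimates and proofs are due to Ball [3] and to Fodor, Naszódi, and Zarnócz [9]. Vaaler's theorem [16] gives a sharp bound in terms of $\det(A^\top A)$, but that parameter grows with the number of rows. Berezovik and Karasev [5] study a different, symplectic extension of Theorem 1. We know of no earlier improvement of the exponential factor in Theorem 2.

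Our main result determines the exact minimum, and all minimizers, in every sufficiently large dimension.

**Theorem 3.** *There is an absolute constant $n_0$ such that every body $Q\subseteq\mathbb R^n$ with $n\ge n_0$ satisfies*

$$\Delta(Q)\operatorname{vol}_n(Q^\circ)\ge\omega_n .$$

*Equality holds if and only if $Q$ is an ellipsoid.*

Some restriction on $n$ is necessary. For $Q=\operatorname{conv}\{\pm e_i,\ e_i-e_j\}$ we have $\Delta(Q)=1$ and $\operatorname{vol}_n(Q^\circ)=n+1$, which is smaller than $\omega_n$ for $n=2,3$. Using Theorem 2 for $n<n_0$, we obtain an absolute constant $c>0$ such that

$$\Delta(Q)\operatorname{vol}_n(Q^\circ)\ge c\,\omega_n\qquad\text{in every dimension.}$$

Theorem 3 also compares two standard notions of volume. In the normed space with unit ball $Q^\circ$, the number $\Delta(Q)\operatorname{vol}_n(Q^\circ)/\omega_n$ is the ratio of Gromov's mass$^*$ [13] to Hausdorff measure. It is the area factor of Ambrosio and Kirchheim [1, Section 9]. Hence mass$^*$ dominates Hausdorff measure in every normed space of finite dimension at least $n_0$, and the two agree there only if the norm is Euclidean.

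For matrices we obtain the following statements. The second gives the sharp form, in high dimensions, of the volume estimate used in [7].

**Corollary 1.** *Let $A\in\mathbb R^{m\times n}$ have full column rank.*

1. *If $n\ge n_0$, then $\operatorname{vol}_n\{x:\|Ax\|_\infty\le1\}>\omega_n/\Delta_n(A)$.*
2. *If $n>n_0$ and $\alpha\ne0$, then $\operatorname{vol}_{n-1}(\mathcal P_\alpha)>\omega_{n-1}\|\alpha\|_2/\Delta^\alpha(A)$.*
3. *If $n\ge n_0$, then some $x\in\mathbb Z^n\setminus\{0\}$ satisfies $\|Ax\|_\infty\le2(\Delta_n(A)/\omega_n)^{1/n}$.*

*The constants in the first two parts are best possible, even for integral matrices.*

All of these results follow from a stronger inequality. Let $h_Q$ be the support function of $Q$. Integrals over spheres are always taken with respect to the uniform probability measure.

**Theorem 4.** *Let $n\ge n_0$, and let $Q\subseteq\mathbb R^n$ be a body that is not an ellipsoid. Then there is a linear map $T$ with $|\det T|=1$ such that*

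$$n\int_{S^{n-1}}\log h_{TQ}(u)\,du<\log\Delta(Q).$$

The proof has three parts. First, we put $Q$ in minimal mean width position and reduce the dimension by projecting along a point of $Q$; see Section 3. Second, we show in Section 4 that, unless $Q$ is close to the ball, such a projection gains a factor $1+c/n$. The product of these factors diverges, so it pays for any loss in low dimensions. Third, we treat bodies close to the ball in Section 5. There we expand the expected determinant of $n$ random support points into principal minors. Each minor is estimated by placing its vectors in independent positions inside random orthogonal subspaces. The computations with spherical harmonics are collected in Appendix A.

**Remark 1.** The constant $n_0$ is effective but very large, and we do not compute it. The minimum remains unknown for $3\le n<n_0$. Corollary 1 does not improve the proximity bound of [7]. It shows that, for $n>n_0$, a single application of their volume inequality yields the worst-case coefficient $2^{n-1}/\omega_{n-1}$ in front of $\Delta^\alpha(A)$. ⋄

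## 2. Basic Definitions and Notation.

The letters $C,c,C_1,C_2$ denote positive absolute constants, and $C,c$ may change from line to line. "For large $n$" means for all $n$ above an absolute constant. We write $|x|$ for the Euclidean norm of a vector and $\|X\|$ for the Frobenius norm of a matrix. For a subspace $E$, we write $P_E$ for the orthogonal projection onto $E$ and $S_E$ for the unit sphere of $E$. Random subspaces and orthonormal frames are uniformly distributed.

For a body $Q\subseteq\mathbb R^n$, define

$$M(Q):=\min_{|\det T|=1}\int_{S^{n-1}}h_{TQ}(u)\,du,\qquad\rho(Q):=\frac{\Delta(Q)}{M(Q)^n}.$$

The minimum exists because the integral tends to infinity with $\|T\|$. The ratio $\rho(Q)$ is invariant under invertible linear maps.

We call $Q$ *normalized* if $\int h_Q=M(Q)=1$. Every body has a normalized linear image. This is the minimal mean width position studied by Giannopoulos and Milman [10].

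For a normalized body, write $h:=h_Q$. Choose measurably a point $y(u)\in Q$ with $\langle y(u),u\rangle=h(u)$ for each $u\in S^{n-1}$. We measure the deviation of $Q$ from the ball by

$$f(u):=h(u)-1,\qquad z(u):=y(u)-u .$$

For almost every $u$, the point $y(u)$ is the gradient of $h$. Thus $z(u)=f(u)u+\nabla f(u)$ almost everywhere, where $\nabla$ denotes the spherical gradient.

For an $m$-dimensional subspace $E$, the linear part of $z$ on $S_E$ is the $n\times n$ matrix

$$L_E:=m\int_{S_E}z(\theta)\theta^\top\,d\theta .$$

Note that $L_E=L_EP_E$.

We use standard facts about spherical harmonics; see [12]. Let $F_k$ be the degree $k$ component of a function $F$ on $S^{n-1}$. If $F$ is Lipschitz, then $\int|\nabla F|^2=\sum_kk(k+n-2)\|F_k\|_2^2$. In particular,

$$\int F^2-\Big(\int F\Big)^2\le\frac1{n-1}\int|\nabla F|^2. \tag{1}$$

The Funk transform $RF(u):=\int_{S_{u^\perp}}F$ multiplies the component of even degree $k$ by

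$$\lambda_k:=(-1)^{k/2}\prod_{i=0}^{k/2-1}\frac{2i+1}{n-1+2i}. \tag{2}$$

Thus $\lambda_2=-1/(n-1)$, while the higher eigenvalues are much smaller. This special role of degree two for orthonormal frames is familiar from Gleason's theorem [11]. Normalization removes the degree two component, as we show next.

## 3. Dimension Reduction and Further Preliminaries.

**Lemma 1.** *Let $Q$ be normalized. For every subspace $E$ of dimension $m\ge1$,*

$$P_EL_E=m\int_{S_E}f(\theta)\big((m+1)\theta\theta^\top-P_E\big)\,d\theta. \tag{3}$$

*In particular, $P_EL_E$ is symmetric. Moreover, $f=f_4+f_6+f_8+\cdots$.*

*Proof.* Let $F(x):=h(x)-|x|$ on $E$. This function is Lipschitz and positively homogeneous. Its gradient within $E$ equals $P_Ez(\theta)$ at almost every $\theta\in S_E$. For a standard Gaussian vector $g$ in $E$, integration by parts gives

$$\mathbb E[\partial_aF(g)\,g_b]=\mathbb E[F(g)(g_ag_b-\delta_{ab})].$$

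Passing to polar coordinates and using $\mathbb E|g|^3=(m+1)\mathbb E|g|$ yields (3).

For every traceless matrix $X$, the function $t\mapsto\int h(e^{tX}u)\,du$ is minimized at $t=0$. Hence $\int\langle y(u),Xu\rangle\,du=0$, so $\int y(u)u^\top du$ is a multiple of the identity. Its trace is $\int h=1$. Therefore

$$n\int_{S^{n-1}}y(u)u^\top du=I, \tag{4}$$

that is, $L_{\mathbb R^n}=0$. Together with $\int f=0$ and (3), this gives $f_0=f_2=0$. The odd components vanish because $f$ is even. ∎

The next lemma provides lower bounds on $M(Q)$.

**Lemma 2.** *Let $Q\subseteq\mathbb R^d$ be a body, let $g:S^{d-1}\to Q$ be measurable, and put $G:=d\int g(u)u^\top du$. Then $M(Q)^d\ge|\det G|$.*

*Proof.* Let $|\det T|=1$, and choose an orthogonal matrix $O$ such that $O^\top TG$ is positive semidefinite. By the arithmetic–geometric mean inequality,

$$\int h_{TQ}(Ou)\,du\ge\int\langle Tg(u),Ou\rangle\,du=\frac{\operatorname{tr}(O^\top TG)}{d}\ge|\det G|^{1/d}.\qquad∎$$

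For $v\in Q\setminus\{0\}$, let $Q_v:=P_{v^\perp}Q$, which is a body in $v^\perp$. Taking $v$ as one column of a determinant shows that $\Delta(Q)\ge|v|\,\Delta(Q_v)$. Hence a normalized body satisfies

$$\rho(Q)\ge|v|\,M(Q_v)^{n-1}\cdot\rho(Q_v). \tag{5}$$

We look for points $v$ for which the factor $|v|M(Q_v)^{n-1}$ exceeds one. Every sufficiently long vector of $Q$ has this property.

**Lemma 3.** *Let $n\ge2$, let $Q$ be normalized, and let $v\in Q$ with $|v|>3$. Then $\rho(Q)\ge(3/e)\,\rho(Q_v)$.*

*Proof.* Put $P:=P_{v^\perp}$, and let $u$ be uniform on $S^{n-1}$. Then $\theta:=Pu/|Pu|$ is uniform on $S_{v^\perp}$. The conditional expectation

$$g(\theta):=\mathbb E\big[\,|Pu|\cdot Py(u)\ \big|\ \theta\,\big]$$

lies in $Q_v$, since $Q_v$ is convex and contains the origin. By (4), we have $\mathbb E[g(\theta)\theta^\top]=P/n$. Lemma 2 gives $M(Q_v)^{n-1}\ge(1-1/n)^{n-1}\ge1/e$, and the claim follows from (5). ∎

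It remains to study normalized bodies with $Q\subseteq3B^n$. For these, $-1<f\le2$, $|\nabla f|\le3$, and $|z|\le4$.

**Lemma 4.** *Let $n\ge10$, and let $Q\subseteq3B^n$ be normalized. Then*

$$\|f\|_2^2\le\frac{C}{\sqrt n}\,\|f\|_1\qquad\text{and}\qquad\|z\|_2^4\le Cn\,\|f\|_1 .$$

*Proof.* We may assume that $f\ne0$. Applying (1) to $f$ gives $\|f\|_2^2\le9/(n-1)\le1$. Applying it to $f^2$ then gives

$$\|f\|_4^4\le\|f\|_2^4+\frac{36}{n-1}\|f\|_2^2\le\frac{45}{n-1}\|f\|_2^2 .$$

The first claim follows from Hölder's inequality $\|f\|_2^6\le\|f\|_1^2\|f\|_4^4$.

For the second claim, let $(u,w)$ be a random orthonormal pair. Put $t:=\|f\|_1^{1/2}\le1$ and $u_t:=u\cos t+w\sin t$. Since $h(u_t)\ge\langle y(u),u_t\rangle$, we have almost surely

$$\langle\nabla f(u),w\rangle_+\sin t\le|f(u_t)|+|f(u)|+h(u)(1-\cos t).$$

The right side has expectation at most $3t^2$. The left side has expectation at least $ct\,n^{-1/2}\int|\nabla f|$. Hence $\int|\nabla f|\le C\sqrt n\,t$, and

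$$\|z\|_2^2\le4\int\big(|f|+|\nabla f|\big)\le C\sqrt n\,t.\qquad∎$$

By (4), the map $z$ has no linear part on the whole sphere. The following lemma, proved in Appendix A, shows that its linear part on a random subsphere is small.

**Lemma 5.** *Let $n\ge12$, and let $Q\subseteq\mathbb R^n$ be normalized.*

1. *For a random hyperplane $E$,*
$$\mathbb E(\operatorname{tr}L_E)^2\le\frac{C}{n^2}\|f\|_2^2,\qquad\mathbb E\|P_EL_E\|^2\le C\|f\|_2^2,\qquad\mathbb E\|(I-P_E)L_E\|^2\le\frac Cn\|f\|_2^2 .$$
2. *For a random subspace $E$ of dimension $m$, where $6\le m\le n/2$,*
$$\mathbb E\big(\|L_E\|+|\operatorname{tr}L_E|\big)^2\le C\Big(n\|f_4\|_2^2+\frac nm\|f\|_2^2\Big).$$
3. *For a random orthonormal pair $(u_1,u_2)$,*
$$\binom n2\,\mathbb E\det\big(\langle z(u_i),u_l\rangle\big)_{i,l=1}^2\ge6n\|f_4\|_2^2-C\|f\|_2^2 .$$

## 4. An Analysis for Bodies Far from the Ball.

**Lemma 6.** *For large $n$, the following holds. If $Q\subseteq3B^n$ is normalized and $\|f\|_1\ge n^{-5/4}$, then some $v\in Q\setminus\{0\}$ satisfies*

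$$\rho(Q)\ge\Big(1+\frac{\|f\|_1}3\Big)\rho(Q_v).$$

*Proof.* For $u\in S^{n-1}$, put $E:=u^\perp$ and

$$G(u):=y(u)u^\top+(n-1)\int_{S_E}y(\theta)\theta^\top d\theta=y(u)u^\top+P_E+L_E .$$

Let $v:=y(u)$, which is non-zero because $h(u)>0$. The matrix $G(u)$ maps $u$ to $v$. Therefore $|\det G(u)|$ is $|v|$ times the absolute determinant of $P_{v^\perp}G(u):E\to v^\perp$. Identify $E$ with $v^\perp$ isometrically, and apply Lemma 2 to $\theta\mapsto P_{v^\perp}y(\theta)$. This gives

$$|v|\,M(Q_v)^{n-1}\ge|\det G(u)|.$$

By (5), it suffices to find $u$ with $\det G(u)\ge1+\|f\|_1/3$.

Let $B$ be the restriction of $P_EL_E$ to $E$, and let $r:=L_E^\top u\in E$. Then $\operatorname{tr}B=\operatorname{tr}L_E$ and $|r|=\|(I-P_E)L_E\|$. With respect to $\mathbb Ru\oplus E$,

$$G(u)=\begin{pmatrix}1+f(u)&r^\top\\P_Ey(u)&I+B\end{pmatrix}.$$

Define $\eta(u):=|\operatorname{tr}B|+\|B\|^2+6|r|$. We use Lemma 5(1), the bound $\|f\|_2\le C/\sqrt n$, Lemma 4, and the hypothesis on $\|f\|_1$ to get

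$$\int\eta\le\frac{C\|f\|_2}{\sqrt n}\le Cn^{-3/4}\|f\|_1^{1/2}\le Cn^{-1/8}\|f\|_1 .$$

For large $n$, this is at most $\|f\|_1/100$. Since $\int f=0$, we have $\int f_+=\|f\|_1/2$. Hence some $u$ satisfies

$$f_+(u)-10\eta(u)\ge\|f\|_1/3 .$$

For this $u$ we have $f(u)>0$ and $\eta(u)\le1/5$, so $\|B\|\le1/2$. The matrix $B$ is symmetric, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Thus

$$\det(I+B)\ge\exp(\operatorname{tr}B-\|B\|^2)\ge1-\eta(u).$$

Also $|r^\top(I+B)^{-1}P_Ey(u)|\le6|r|\le\eta(u)$. The Schur complement formula and $f\le2$ now give

$$\det G(u)\ge\big(1-\eta(u)\big)\big(1+f(u)-\eta(u)\big)\ge1+f(u)-4\eta(u)\ge1+\frac{\|f\|_1}3.\qquad∎$$

## 5. An Analysis for Bodies Close to the Ball.

Let $Q$ be normalized, and let $u_1,\dots,u_n$ be a random orthonormal basis. The matrix $(\langle y(u_i),u_l\rangle)_{i,l}$ has determinant at most $\Delta(Q)$, and it equals $I+(\langle z(u_i),u_l\rangle)_{i,l}$. Expanding into principal minors and taking expectations gives

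$$\Delta(Q)\ge1+\sum_{j=1}^n\binom njD_j,\qquad D_j:=\mathbb E\det\big(\langle z(u_i),u_l\rangle\big)_{i,l=1}^j . \tag{6}$$

To estimate $D_j$, we need a Brascamp–Lieb inequality on $SO(n)$. It is due to Barthe, Cordero-Erausquin, Ledoux, and Maurey [4], who build on Carlen, Lieb, and Loss [6]. We include its short heat flow proof.

For $a<b$, define

$$X_{ab}F(U):=\frac{d}{dt}\Big|_{t=0}F\big(U\exp(t(e_be_a^\top-e_ae_b^\top))\big).$$

The operator $\mathcal L:=\sum_{a<b}X_{ab}^2$ is the bi-invariant Laplacian on $SO(n)$.

**Lemma 7** ([4]). *Let $jm\le n$. Let $E_1,\dots,E_j$ be spanned by disjoint blocks of $m$ columns of a random $U\in SO(n)$. Then every bounded measurable function $F\ge0$ on $m$-dimensional subspaces satisfies*

$$\mathbb E\prod_{i=1}^jF(E_i)\le\big(\mathbb EF(E_1)^2\big)^{j/2}.$$

*Proof.* Fix $\delta>0$, and regard $F(E_i)$ as a function of $U$. For $t>0$, put

$$g_i:=\log e^{t\mathcal L}\big(F(E_i)^2+\delta\big),\qquad\Pi:=\exp\Big(\frac12\sum_ig_i\Big).$$

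By bi-invariance, $g_i$ still depends only on $E_i$. Hence $X_{ab}g_i=0$ unless $a$ or $b$ lies in the $i$th block. For each pair $(a,b)$, at most two of the functions $X_{ab}g_i$ are therefore non-zero. Since $\partial_tg_i=\mathcal Lg_i+\sum_{a<b}(X_{ab}g_i)^2$, integration by parts gives

$$\frac{d}{dt}\mathbb E\,\Pi=\sum_{a<b}\mathbb E\Big[\Pi\Big(\frac12\sum_i(X_{ab}g_i)^2-\frac14\Big(\sum_iX_{ab}g_i\Big)^2\Big)\Big]\ge0 .$$

Compare the limits $t\to0$ and $t\to\infty$, and then let $\delta\to0$. ∎

The next lemma is the key estimate. It bounds $D_j$ using only the linear parts of $z$ on subspheres.

**Lemma 8.** *Let $j,m$ be positive integers with $jm\le n$, and let $E$ be a random $m$-dimensional subspace. Put $\Lambda_E:=\|L_E\|+|\operatorname{tr}L_E|$. Then*

$$|D_j|\le\Big(\frac em\Big)^j\big(\mathbb E\Lambda_E^2\big)^{j/2}.$$

*Proof.* For $n\times n$ matrices $Y_1,\dots,Y_j$, let $\Psi(Y_1,\dots,Y_j)$ be the coefficient of $t_1\cdots t_j$ in $\det(I+\sum_it_iY_i)$. The function $\Psi$ is linear in each argument.

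Take $E_1,\dots,E_j$ as in Lemma 7. Given these subspaces, choose $v_i\in S_{E_i}$ uniformly and independently. The frame $(v_1,\dots,v_j)$ is orthonormal, and its distribution is invariant under $O(n)$. We may thus use it to compute $D_j$. The identity $\det(I+VW)=\det(I+WV)$ shows that

$$\det\big(\langle z(v_i),v_l\rangle\big)_{i,l=1}^j=\Psi\big(z(v_1)v_1^\top,\dots,z(v_j)v_j^\top\big).$$

By conditional independence and multilinearity,

$$D_j=m^{-j}\,\mathbb E\,\Psi(L_{E_1},\dots,L_{E_j}). \tag{7}$$

We claim that $|\Psi(L_{E_1},\dots,L_{E_j})|\le e^j\prod_i\Lambda_{E_i}$. This is clear if some $\Lambda_{E_i}$ is zero. Otherwise, take complex numbers $t_i$ with $|t_i|=1/\Lambda_{E_i}$, and put $Y:=\sum_it_iL_{E_i}$.

Since $L_{E_i}=L_{E_i}P_{E_i}$ and the subspaces are orthogonal, we have $\|Y\|^2=\sum_i|t_i|^2\|L_{E_i}\|^2$. Applying $s\le e^{s-1}$ to the eigenvalues of $(I+Y)^*(I+Y)$ gives

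$$|\det(I+Y)|\le\exp\Big(\operatorname{Re}\operatorname{tr}Y+\frac12\|Y\|^2\Big)\le\exp\sum_{i=1}^j\Big(\frac{|\operatorname{tr}L_{E_i}|}{\Lambda_{E_i}}+\frac{\|L_{E_i}\|^2}{2\Lambda_{E_i}^2}\Big)\le e^j .$$

Cauchy's coefficient estimate proves the claim. The lemma now follows from (7) and Lemma 7. ∎

**Lemma 9.** *There is an absolute constant $\varepsilon\in(0,1]$ such that the following holds for large $n$. If $Q\subseteq3B^n$ is normalized and $\|f\|_1\le\varepsilon/n$, then*

$$\Delta(Q)\ge1-C\|f\|_2^2 .$$

*Proof.* Put $a:=n\|f_4\|_2^2$ and $b:=\|f\|_2^2$. We split the sum in (6) into three ranges.

*The terms $j\le2$.* We have $D_1=\int f=0$. By Lemma 5(3), we have $\binom n2D_2\ge6a-Cb$.

*The terms $3\le j\le n/6$.* Take $m:=\lfloor n/j\rfloor$. Then $6\le m\le n/2$ and $n/m\le2j$, so $\binom nj\le(en/j)^j\le(2em)^j$. Lemmas 8 and 5(2) give

$$\binom nj|D_j|\le\big(C_1(a+jb)\big)^{j/2}.$$

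By Lemma 4 and $\|f\|_1\le1/n$,

$$C_1(a+jb)\le2C_1nb\le Cn^{-1/2}=:\delta_n^2 .$$

Since $\delta_n\to0$, we get for large $n$

$$\sum_{3\le j\le n/6}\binom nj|D_j|\le C_1(a+b)\sum_{j\ge3}j\,\delta_n^{\,j-2}\le a+b .$$

*The terms $j>n/6$.* Take $m=1$. A random line $E$ satisfies $\mathbb E\Lambda_E^2\le4\|z\|_2^2$. Hence Lemma 8 gives $|D_j|\le\beta^j$, where $\beta:=2e\|z\|_2$.

By Lemma 4, we have $\beta^4\le C_2n\|f\|_1$. We choose $\varepsilon:=\min\{1,2^{-48}/C_2\}$, so that $\beta\le2^{-12}$. We also have $\beta^8\le C_2^2n^2b$. For large $n$, it follows that

$$\sum_{j>n/6}\binom nj|D_j|\le2^n\beta^{n/6}\le2^{96-n}\beta^8\le b .$$

Altogether, (6) gives $\Delta(Q)\ge1+5a-(C+2)b$, which proves the lemma. ∎

## 6. Proof of Theorems 4 and 3.

Let $\varepsilon$ be the constant of Lemma 9. We call a normalized body $Q\subseteq\mathbb R^d$ *round* if $Q\subseteq3B^d$ and $\|f\|_1\le\varepsilon/d$.

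*Proof of Theorem 4.* There is an absolute constant $n_*\ge12$ such that the following two statements hold for all $d\ge n_*$.

**(a)** If a normalized body $Q\subseteq\mathbb R^d$ is not round, then some normalized body $Q'\subseteq\mathbb R^{d-1}$ satisfies

$$\rho(Q)\ge\Big(1+\frac\varepsilon{3d}\Big)\rho(Q').$$

**(b)** If $Q\subseteq\mathbb R^d$ is round, then

$$\rho(Q)=\Delta(Q)\ge1-C\|f\|_2^2\ge1-\frac\varepsilon{8d}.$$

For (a), we use Lemma 3 if $Q\not\subseteq3B^d$. Otherwise we use Lemma 6, which applies because $\varepsilon/d\ge d^{-5/4}$ for large $d$. In both cases, $Q'$ is a normalized image of $Q_v$. Statement (b) follows from Lemma 9, since $\|f\|_2^2\le C\varepsilon d^{-3/2}$ by Lemma 4.

We also need a crude bound that holds in every dimension.

**(c)** Every body $Q\subseteq\mathbb R^d$ satisfies $\rho(Q)\ge d^{-d/2}$.

To see this, apply a linear map so that $e_1,\dots,e_d\in Q$ attain $\Delta(Q)=1$. Cramer's rule then gives $Q\subseteq[-1,1]^d$, and so $M(Q)\le\sqrt d$.

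Since the harmonic series diverges, we can choose $n_0>n_*$ such that

$$n_*^{-n_*/2}\prod_{d=n_*+1}^{n_0}\Big(1+\frac\varepsilon{3d}\Big)>1. \tag{8}$$

We also require $n_0>36C$, where $C$ is the constant in (b).

Now let $n\ge n_0$, and let $Q\subseteq\mathbb R^n$ be a body that is not an ellipsoid. The assertion is invariant under invertible linear maps, so we may assume that $Q$ is normalized. Then $f\ne0$. We prove the assertion with $T=I$.

Suppose first that $Q$ is round. We have $\log(1+t)\le t-t^2/18$ for $-1<t\le2$. Together with (b), this gives

$$n\int\log h\le-\frac n{18}\|f\|_2^2<-2C\|f\|_2^2\le\log\big(1-C\|f\|_2^2\big)\le\log\Delta(Q).$$

Suppose now that $Q$ is not round. Apply (a) repeatedly, and stop on reaching a round body or dimension $n_*$. At least one step is taken.

If we stop at a round body of dimension $d$, then the gain in the last step exceeds the loss in (b):

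$$\rho(Q)\ge\Big(1+\frac\varepsilon{3(d+1)}\Big)\Big(1-\frac\varepsilon{8d}\Big)\ge\Big(1+\frac\varepsilon{4d}\Big)\Big(1-\frac\varepsilon{8d}\Big)>1 .$$

If we stop in dimension $n_*$, then $\rho(Q)>1$ by (c) and (8).

In both cases $\Delta(Q)=\rho(Q)>1$. On the other hand, $\int\log h\le\log\int h=0$ by Jensen's inequality. ∎

*Proof of Theorem 3.* Ellipsoids give equality, because $\Delta(B^n)=1$ by Hadamard's inequality. For any other body, take $T$ from Theorem 4. Polar coordinates and Jensen's inequality give

$$\operatorname{vol}_n(Q^\circ)=\operatorname{vol}_n\big((TQ)^\circ\big)=\omega_n\int h_{TQ}^{-n}\ge\omega_n\exp\Big(-n\int\log h_{TQ}\Big)>\frac{\omega_n}{\Delta(Q)}.\qquad∎$$

## 7. Proof of Corollary 1.

The first part is Theorem 3 for the convex hull of the rows of $A$ and their negatives. The inequality is strict because this body is a polytope.

For the second part, let the columns of $V\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\alpha^\perp$. Then $\mathcal P_\alpha$ is isometric to $\{w:\|AVw\|_\infty\le1\}$. Computing determinants in the basis $(\alpha/|\alpha|,V)$ gives $\Delta^\alpha(A)=|\alpha|\,\Delta_{n-1}(AV)$. We now apply the first part to $AV$.

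For the third part, put $t:=2(\Delta_n(A)/\omega_n)^{1/n}$. By the first part, $\{x:\|Ax\|_\infty\le t\}$ has volume greater than $2^n$. It contains a non-zero integer point by Minkowski's convex body theorem.

To see that the constants are sharp, let the rows of $A^{(N)}$ be all integer vectors of length at most $N$. The convex hull of the rows of $A^{(N)}/N$ tends to $B^n$ as $N\to\infty$. Its projection onto $\alpha^\perp$ tends to the unit ball of $\alpha^\perp$. Since $\Delta(Q)\operatorname{vol}(Q^\circ)$ is continuous and invariant under scaling, neither $\omega_n$ nor $\omega_{n-1}$ can be increased. ∎

## Appendix A. Linear parts on random subspheres.

In this appendix we prove Lemma 5. Every quantity that we estimate is continuous in $f$ with respect to the norm $\|f\|_2+\|\nabla f\|_2$, where $z=fu+\nabla f$. Formula (3) holds for every smooth $f$, by the same proof. We may therefore assume that $f$ is a finite sum of spherical harmonics of even degrees $k\ge4$. All sums below range over these degrees.

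**Averages over subspheres.** Let $E$ be spanned by the first $m$ columns of a random $U=(u_1,\dots,u_n)\in SO(n)$, where $2\le m\le n-1$. Put $R_mf(E):=\int_{S_E}f$. The addition formula for spherical harmonics gives

$$\mathbb E(R_mf)^2=\sum_kc_k(m)\|f_k\|_2^2,\qquad c_k(m):=\mathbb E\,p_k(\langle\theta,\theta'\rangle).$$

Here $\theta,\theta'$ are independent and uniform on $S^{m-1}$, and

$$p_{2l}(t)={}_2F_1\big(-l,\ l+\tfrac n2-1;\ \tfrac{n-1}2;\ 1-t^2\big)$$

is the Legendre polynomial of dimension $n$.

In terms of rising factorials, the $i$th moment of $1-\langle\theta,\theta'\rangle^2$ is $(\frac{m-1}2)_i/(\frac m2)_i$. The Pfaff–Saalschütz identity [2, Section 2.2] states that

$${}_3F_2(-l,a,b;\ c,1+a+b-c-l;\ 1)=\frac{(c-a)_l(c-b)_l}{(c)_l(c-a-b)_l}.$$

Taking $a=l+\frac n2-1$, $b=\frac{m-1}2$, and $c=\frac{n-1}2$, we obtain the classical formula

$$c_k(m)=\prod_{i=0}^{k/2-1}\frac{(2i+1)(n-m+2i)}{(m+2i)(n-1+2i)}. \tag{9}$$

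Put $b_k(m):=\prod_{i<k/2}\frac{2i+1}{m+2i}$. Then $c_k(m)\le b_k(m)$ and $|\lambda_k|=b_k(n-1)$. For $m\ge5$,

$$b_4(m)\le\frac3{m^2},\qquad b_k(m)\le\frac{15}{m^3}\prod_{i=3}^{k/2-1}\frac{2i+1}{2i+5}\le\frac{945}{m^3k^2}\quad(k\ge6). \tag{10}$$

**The trace.** Since $\operatorname{tr}L_E=mR_mf(E)$, we have

$$\mathbb E(\operatorname{tr}L_E)^2=m^2\sum_kc_k(m)\|f_k\|_2^2. \tag{11}$$

**The normal part.** Regard $R_mf=\int_{S^{m-1}}f(U\theta)\,d\theta$ as a function of $U$. For $a\le m<b$,

$$X_{ab}R_mf=\int_{S^{m-1}}\langle\nabla f(U\theta),u_b\rangle\,\theta_a\,d\theta=\frac1m\langle u_b,L_Eu_a\rangle. \tag{12}$$

For all other pairs, $X_{ab}R_mf=0$. The function $R_mf_k$ is an eigenfunction of $\mathcal L$ with eigenvalue $-k(k+n-2)$. Integration by parts on $SO(n)$ therefore gives

$$\mathbb E\|(I-P_E)L_E\|^2=m^2\sum_kk(k+n-2)c_k(m)\|f_k\|_2^2. \tag{13}$$

**The tangential part.** Let $m\ge3$. Write the degree two component of $f|_{S_E}$ as $\varphi(\theta)=\theta^\top H\theta$, where $H$ is symmetric and traceless on $E$. Then

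$$\int_{S_E}\varphi\,\theta\theta^\top=\frac{2H}{m(m+2)},\qquad\int_{S_E}\varphi^2=\frac{2\|H\|^2}{m(m+2)}.$$

By (3), we have $P_EL_E=R_mf(E)\,P_E+\frac{2(m+1)}{m+2}H$. Hence

$$\|P_EL_E\|^2\le m\,(R_mf(E))^2+4m^2\int_{S_E}\varphi^2 .$$

The function $w\mapsto R_{m-1}f(E\cap w^\perp)$ on $S_E$ is the Funk transform of $f|_{S_E}$. Its components of degrees zero and two are $R_mf(E)$ and $-\varphi/(m-1)$. For uniform $w\in S_E$, the space $E\cap w^\perp$ is a random subspace of dimension $m-1$. Bessel's inequality gives

$$\mathbb E\int_{S_E}\varphi^2\le m^2\big(\mathbb E(R_{m-1}f)^2-\mathbb E(R_mf)^2\big).$$

Consequently,

$$\mathbb E\|P_EL_E\|^2\le\sum_k\Big(m\,c_k(m)+4m^4\big(c_k(m-1)-c_k(m)\big)\Big)\|f_k\|_2^2. \tag{14}$$

*Proof of Lemma 5(1).* By (9) and (10), every even $k\ge4$ satisfies

$$c_k(n-1)=b_k(n-1)^2\le\frac C{n^4k^4},\qquad c_k(n-2)\le c_4(n-2)\le\frac C{n^4}.$$

Insert these bounds into (11), (13), and (14) with $m=n-1$. ∎

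*Proof of Lemma 5(2).* Since $m\le n/2$, formula (9) gives

$$\frac{c_k(m)}{c_k(m-1)}=\prod_{i<k/2}\Big(1-\frac1{m+2i}\Big)\Big(1-\frac1{n-m+1+2i}\Big)\ge1-\frac km .$$

Thus $c_k(m-1)-c_k(m)\le\frac km\,b_k(m-1)$, and (10) applies because $m-1\ge5$.

For $k=4$, the coefficients of $\|f_k\|_2^2$ in (11), (13), and (14) are at most $C$, $Cn$, and $Cm$, respectively. For $k\ge6$, they are at most $C/m$, $Cn/m$, and $C$. Adding the three estimates proves the claim. ∎

*Proof of Lemma 5(3).* The expected determinant equals

$$\mathbb E\,f(u_1)f(u_2)-\mathbb E\,\langle\nabla f(u_1),u_2\rangle\langle\nabla f(u_2),u_1\rangle .$$

The first term is $\int f\,Rf$. For the second term, rotate $u$ towards a unit vector $w\perp u$. A point $\theta\in S_{u^\perp}$ then moves with velocity $-\langle\theta,w\rangle u$. Hence

$$\nabla Rf(u)=-\int_{S_{u^\perp}}\langle\nabla f(\theta),u\rangle\,\theta\,d\theta .$$

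After conditioning on $u_1$, the expected determinant becomes

$$\int f\,Rf+\int\langle\nabla f,\nabla Rf\rangle=\sum_k\big(1+k(k+n-2)\big)\lambda_k\|f_k\|_2^2 .$$

Now multiply by $\binom n2$. By (2), the coefficient for $k=4$ is $\frac{3n(4n+9)}{2(n+1)}\ge6n$. By (10), the coefficients for $k\ge6$ are bounded in absolute value by an absolute constant. ∎

## References

[1] Ambrosio L, Kirchheim B (2000) Currents in metric spaces. *Acta Mathematica* 185:1–80.

[2] Andrews GE, Askey R, Roy R (1999) *Special Functions* (Cambridge University Press).

[3] Ball K (1991) Shadows of convex bodies. *Transactions of the American Mathematical Society* 327:891–901.

[4] Barthe F, Cordero-Erausquin D, Ledoux M, Maurey B (2011) Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices* 2011(10):2177–2216.

[5] Berezovik M, Karasev R (2022) Symplectic polarity and Mahler's conjecture. arXiv:2211.14630.

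[6] Carlen EA, Lieb EH, Loss M (2004) A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis* 14:487–520.

[7] Celaya M, Kuhlmann S, Paat J, Weismantel R (2022) Proximity and flatness bounds for linear integer optimization. arXiv:2211.14941.

[8] Dvoretzky A, Rogers CA (1950) Absolute and unconditional convergence in normed linear spaces. *Proceedings of the National Academy of Sciences USA* 36:192–197.

[9] Fodor F, Naszódi M, Zarnócz T (2019) On the volume bound in the Dvoretzky–Rogers lemma. *Pacific Journal of Mathematics* 301:89–99.

[10] Giannopoulos AA, Milman VD (2000) Extremal problems and isotropic positions of convex bodies. *Israel Journal of Mathematics* 117:29–60.

[11] Gleason AM (1957) Measures on the closed subspaces of a Hilbert space. *Journal of Mathematics and Mechanics* 6:885–893.

[12] Groemer H (1996) *Geometric Applications of Fourier Series and Spherical Harmonics* (Cambridge University Press).

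[13] Gromov M (1983) Filling Riemannian manifolds. *Journal of Differential Geometry* 18:1–147.

[14] Pełczyński A, Szarek SJ (1991) On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$. *Mathematical Proceedings of the Cambridge Philosophical Society* 109:125–148.

[15] Petty CM (1955) On the geometry of the Minkowski plane. *Rivista di Matematica della Università di Parma* 6:269–292.

[16] Vaaler JD (1979) A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics* 83:543–553.
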